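# WHEN IS MINIMAL EXTRAPOLATION OPTIMAL? EXPECTED MAXIMUM FRONTIERS UNDER GENERAL PRODUCTION AXIOMS

Claude

*Autonomous unpublished manuscript*

This paper asks whether one can improve on envelopment, which estimates a production set by the smallest set that contains the data and satisfies the maintained axioms. We work in the deterministic frontier model, with any family of closed production sets that is stable under intersection. Plans are drawn from an arbitrary design distribution restricted to the production set, and errors are measured by the same distribution. The main tool is the expected envelopment estimator, which generalizes the unconditional expected maximum frontier. If the axioms satisfy a colorful Carathéodory condition, we prove that envelopment attains every polynomial rate that any estimator attains uniformly over the family. No smoothness, density or entropy assumption is needed. The condition covers free disposal, convex, conical, quasi-concave and selectively convex technologies. It also makes envelopment attain the two-point testing bound, up to a constant factor in sample size, at every plan and distribution. Its version for finite sets is necessary for any valid method to do so. Finally, under a uniform design, we find the minimax rate $n^{-2/(d+b)}$ for free disposal technologies in dimension $d$ that are convex separately in $b$ blocks of variables.

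## 1. INTRODUCTION

Production theory describes a technology by the set $\Psi$ of feasible plans $z=(x,y)$, where $x\in\mathbb R_+^p$ lists the inputs and $y\in\mathbb R_+^q$ the outputs. The theory rarely supplies a functional form. It supplies axioms, such as free disposability, convexity, convex isoquants or constant returns to scale. With one output, the upper boundary of $\Psi$ is the graph of the production function $\varphi$, against which the efficiency of firms is measured.

In the deterministic frontier model, all observed plans belong to $\Psi$. The standard estimator is then the smallest set that contains them and obeys the axioms. This idea goes back to Farrell (1957) and Afriat (1972), and Banker, Charnes, and Cooper (1984) stated it as the postulate of minimal extrapolation. It yields Data Envelopment Analysis (DEA) under convexity, and the Free Disposal Hull (FDH) of Deprins, Simar, and Tulkens (1984) under free disposability alone. Intermediate axioms were proposed by Petersen (1990), Bogetoft, Tama, and Tind (2000) and Podinovski (2005), among others.

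The statistical theory has been built one model at a time. Banker (1993) gave DEA a likelihood interpretation. Korostelev, Simar, and Tsybakov (1995a, 1995b) obtained minimax results for monotone and convex boundaries, and Mammen and Tsybakov (1995) and Brunel (2016) treated the convex hull. DEA rates under variable and constant returns are due to Kneip, Park, and Simar (1998) and Park, Jeong, and Simar (2010).

A second line of work, initiated by Cazals, Florens, and Simar (2002), estimates a partial frontier and then extrapolates to the full one. Our starting point is the unconditional order-$m$ frontier $\varphi_m$ of Daouia, Florens, and Simar (2021), which is the expectation of the FDH estimator based on $m$ firms. They treat the gap $\varphi-\varphi_m$ as a bias, remove it under a second-order tail condition, and observe that their rates deteriorate little with the dimension. This raises a basic question. If only the axioms are maintained, can extrapolating beyond the envelope improve the rate of convergence?

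Existing results answer it only in special cases. First, the optimality proofs cited above rest on the geometry of a particular model. Second, they concern data that are uniformly spread, or nearly so, whereas inputs are often discrete or concentrated near a lower-dimensional set. Third, the likelihood interpretation is no guarantee, because minimum contrast estimators can be suboptimal over large classes (Birgé and Massart, 1993). The general optimality results of Han (2021) for sets require entropy conditions. In learning theory, minimal extrapolation is known as the closure algorithm and is optimal for classes of finite VC dimension, but in the worst case over distributions (Darnstädt, 2015). The usual classes of production sets have infinite VC dimension.

In this paper, we give an answer for all designs at once. It depends on one combinatorial property of the axioms: whenever each of $c$ groups of firms proves a plan feasible, one firm can be picked from each group so that the $c$ chosen firms also prove it feasible. Suppose that this holds and that some estimator has worst-case risk at most $An^{-\gamma}$, with $A\ge1$ and $0<\gamma\le1$, where errors are measured by the design. Theorem 4 shows that envelopment then has worst-case risk at most $C(c,\gamma)An^{-\gamma}$. The competitor may know the design, while envelopment does not use it. Thus, at polynomial rates, the largest integrated gap between the full frontier and the order-$n$ frontier has the order of the minimax risk.

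The same property governs inference about a single plan, with or without outliers (Theorem 1), and there it is essentially necessary (Theorem 2). The lower bound behind Theorem 4 holds for every axiom system (Theorem 3). We use it to obtain minimax rates for partially convex technologies under a uniform design (Theorem 5), which to our knowledge are new.

Several ideas come from geometry. The comparison of a random hull with its "wet part" is due to Bárány and Larman (1988), and was extended to arbitrary distributions by Bárány et al. (2020). For ordinary convex hulls, Hayakawa, Lyons, and Oberhauser (2023) bound the probability of missing a point in terms of its depth, with a better constant than ours. The passage from a colorful statement to a counting statement goes back to Bárány (1982), and Holmsen (2020) carried it out for abstract hypergraphs. Our lower bound applies the selection rule of Córdoba and Fefferman (1975) at successive scales and combines it with the method of Assouad (1983).

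Section 2 presents the framework and the general results. Section 3 treats partially convex technologies. Section 4 gives two examples that mark the limits of the theory, and Section 5 concludes. Proofs are collected in the Appendix.

## 2. ENVELOPMENT UNDER GENERAL AXIOMS

### 2.1. Expected Maximum Production Frontiers

Let $\mathcal Z\subset\mathbb R^d$ be a compact set of conceivable plans, with $d=p+q$. An *axiom system* is a family $\mathcal T$ of closed subsets of $\mathcal Z$, called *technologies*, that contains $\mathcal Z$ and is stable under arbitrary intersections. The *hull* $\langle S\rangle$ of $S\subset\mathcal Z$ is the smallest technology containing $S$. We say that $S$ *generates* $u$ if $u\in\langle S\rangle$. Throughout, the sets $\{(u,z_1,\dots,z_m):u\in\langle z_1,\dots,z_m\rangle\}$ are assumed to be Borel.

Given independent plans $Z_1,Z_2,\dots$ with distribution $P$, the envelopment estimator and its probability of missing a plan $u$ are

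$$\widehat\Psi_m=\langle Z_1,\dots,Z_m\rangle,\qquad \pi_m(u)=\mathbb P(u\notin\widehat\Psi_m).$$

With one freely disposable output, let $\varphi_m(x)$ be the expected height of $\widehat\Psi_m$ at $x$. Then

$$\varphi(x)-\varphi_m(x)=\int_0^{\varphi(x)}\pi_m(x,y)\,dy.\tag{1}$$

Under free disposability alone, $\varphi_m$ is the frontier of Daouia et al. (2021).

The *depth* of a plan is the smallest share of firms that must be declared infeasible in order to exclude it:

$$D_P(u)=\inf\{P(\mathcal Z\setminus K):K\in\mathcal T,\ u\notin K\},\qquad\inf\emptyset=\infty.$$

The *wet part* $\{D_P<t\}$ is a union of complements of technologies, so it is open in $\mathcal Z$. We write $w_P(t)=P(D_P<t)$.

For FDH, the depth is the unconditional probability $D_P(x,y)=\mathbb P(X\le x,Y\ge y)$, and

$$\pi_m(u)=\{1-D_P(u)\}^m.\tag{2}$$

This identity underlies the analysis of Daouia et al. (2021). For general axioms, only the inequality "$\ge$" is automatic at plans of finite depth. We first determine when the reverse inequality survives up to constants.

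### 2.2. The Colorful Carathéodory Requirement

**Condition $\mathcal C(c)$:** If nonempty compact sets $S_1,\dots,S_c\subset\mathcal Z$ each generate $u$, then there are $z_1\in S_1,\dots,z_c\in S_c$ such that $u\in\langle z_1,\dots,z_c\rangle$.

The name comes from the following theorem of Bárány (1982). If a point of $\mathbb R^s$ lies in the convex hull of each of $s+1$ sets, then it lies in the convex hull of $s+1$ points, one from each set.

To describe partial convexity, split the $d$ coordinates into $b$ blocks. A closed free disposal subset of a box is *block convex* if its section in each block is convex whenever the other blocks are held fixed. The cases $b=d$ and $b=1$ correspond to FDH and to DEA with variable returns.

With a single nontrivial block, we obtain the selective convexity of Podinovski (2005). This includes quasi-concave production functions, for which that block consists of the inputs. With one block of inputs and one of outputs, we obtain the technologies with convex input sets and convex output sets studied by Petersen (1990) and Bogetoft et al. (2000).

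PROPOSITION 1. *Let $\mathcal Z$ be a box with nonempty interior.*

*(i) The free disposal system satisfies $\mathcal C(1)$.*

*(ii) The DEA system with variable returns satisfies $\mathcal C(d+1)$. So does the system of traces on $\mathcal Z$ of closed convex free disposal cones, if inputs are bounded away from zero on $\mathcal Z$.*

*(iii) A block convex system with one block of size $s$ and all others of size one satisfies $\mathcal C(s+1)$.*

*(iv) A block convex system with two blocks of size at least two violates $\mathcal C(c)$ for every $c$, even for finite sets.*

### 2.3. Pointwise Optimality and Robustness

A regulator who sets a target plan $u$ needs evidence that $u$ is feasible. Suppose that at most $k$ of the $n$ observations may have been replaced by arbitrary values, where $0\le k<n$.

Call a possibly randomized test *valid* if it accepts $u$ with probability at most $1/3$ whenever the clean data come from a distribution carried by a technology that excludes $u$. Say that it *succeeds at $P$* if it accepts $u$ with probability at least $2/3$ when the clean data come from $P$. Both requirements apply to all admissible replacements.

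Let $\widehat\Psi_{n,k}$ be the intersection of the hulls of all observed subsamples of size $n-k$, so that $\widehat\Psi_{n,0}=\widehat\Psi_n$. One of these subsamples is clean. Hence accepting $u$ when $u\in\widehat\Psi_{n,k}$ is a valid test.

THEOREM 1. *Let $P$ be any distribution on $\mathcal Z$ and let $u\in\mathcal Z$.*

*(i) For any axiom system, no valid test succeeds at $P$ if $nD_P(u)<(k+1)/3$.*

*(ii) Under $\mathcal C(c)$, with $L=4c^{c+2}$,*

$$\mathbb P\big(u\notin\widehat\Psi_{n,k}\big)\le\exp\{2k+1-nD_P(u)/L\}.\tag{3}$$

Part (i) is the two-point testing bound. By part (ii), envelopment attains it up to a factor in sample size that depends only on $c$. For $k=0$, inequality (3) is the general substitute for (2). The next result shows that, without the condition, no method attains the bound everywhere.

THEOREM 2. *Let $k=0$. Suppose there is an integer $L\ge1$ with the following property: for every $u$, every finitely supported $P$ and every $n$ with $nD_P(u)\ge L$, some valid test, which may depend on $P$, succeeds at $P$. Then, for some $c$, Condition $\mathcal C(c)$ holds for all finite sets $S_1,\dots,S_c$.*

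In many systems, the hull of a compact set is the union of the hulls of its finite subsets. For such systems, Theorems 1 and 2 show that three statements are equivalent:

- $\mathcal C(c)$ holds for some $c$;
- envelopment attains the two-point bound everywhere, up to a constant factor;
- some valid method does so.

### 2.4. An Information Inequality

We now turn to estimation of the whole production set. A *design* is any Borel probability measure $\mu$ on $\mathcal Z$. Under a technology $\Psi$ with $\mu(\Psi)>0$, the observations are independent with distribution $\mu_\Psi=\mu(\cdot\,|\,\Psi)$, and there are no outliers. For $0\le r\le1$, define

$$R_n(\mu,r)=\inf_{\widetilde\Psi}\sup_{\Psi}\mathbb E_\Psi\,\mu(\widetilde\Psi\,\triangle\,\Psi),\qquad
\Delta_n(\mu,r)=\sup_\Psi\mathbb E_\Psi\,\mu(\Psi\setminus\widehat\Psi_n).$$

The suprema run over technologies of positive measure with $\mu(\Psi)\ge1-r$. The infimum runs over all jointly measurable set estimators, which may use $\mu$. Clearly $R_n\le\Delta_n$, and both are nonincreasing in $n$.

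We write $R_n(\mu)$ and $\Delta_n(\mu)$ for the global risks, obtained with $r=1$. When $\mu$ is uniform on the unit cube and there is one freely disposable output, (1) gives

$$\Delta_n(\mu)=\sup_\Psi\int\{\varphi(x)-\varphi_n(x)\}\,dx.$$

Taking the design to be the true distribution $P$, with $r$ small, gives local risks around $P$. In particular, by the exchangeability argument of Efron (1965), $\Delta_n(P,0)$ is the expected share of firms, among $n+1$, that lie outside the hull of the others.

THEOREM 3. *For every axiom system, every distribution $P$, every $r$ with $2/n\le r\le1/2$ and every integer $J\ge1$,*

$$\min\{r/2,\ w_P(1/n)\}\le128\sum_{j=0}^{J-1}R_{2^jn}(P,r)+16\,\Delta_{2^Jn}(P,r).\tag{4}$$

*The inequality also holds with $J=\infty$ and the last term omitted.*

Plans of small depth are difficult to classify one at a time. It is not evident that they are difficult simultaneously, because the sets whose removal excludes them may overlap heavily. Classical lower bounds avoid overlap by using the geometry of the model. Our proof uses the overlap instead: once one set is removed, every set that overlaps it heavily becomes smaller, and so remains undetectable at a larger sample size. This produces the sum in (4).

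### 2.5. Minimax Optimality

Combining (3) and (4) gives the main result.

THEOREM 4. *Assume $\mathcal C(c)$, put $L=4c^{c+2}$, and let $\mu$ be any design.*

*(i) If $R_n(\mu)\le An^{-\gamma}$ for all $n$, where $A\ge1$ and $0<\gamma\le1$, then for all $n$,*

$$\Delta_n(\mu)\le2^{12}\,\gamma^{-1}L^\gamma\,An^{-\gamma}.$$

*(ii) Let $\rho$ be regularly varying at infinity with negative index. Then $R_n(\mu)=O(\rho(n))$ if and only if $\Delta_n(\mu)=O(\rho(n))$. Likewise, $R_n(\mu)\asymp\rho(n)$ if and only if $\Delta_n(\mu)\asymp\rho(n)$.*

The design may be discrete or singular, and the rate need not be known in order to conclude that envelopment attains it. The dimension enters the constant only through $c$ and $\gamma$.

In this setting, a correction of $\varphi-\varphi_m$ can improve constants. It can also improve rates on smaller classes, such as those defined by smoothness or second-order conditions. It cannot improve a polynomial worst-case rate over the class defined by the axioms.

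Envelopment is also close to optimal at individual distributions, including those where it converges faster than in the worst case.

COROLLARY 1. *Let $\mathcal Z=[0,1]^d$, let all technologies be free disposal, and assume $\mathcal C(c)$. Suppose that $P$ has a bounded density and that $\Delta_n(P,0)\asymp\rho(n)$, with $\rho$ regularly varying of negative index. Put $r_n=\max\{2/n,\rho(n)\}$. Then, for some $a>0$ and all large $n$,*

$$R_n(P,r_n)\ge a\,\Delta_n(P,0)/\log n.$$

## 3. PARTIALLY CONVEX TECHNOLOGIES

Convex isoquants are a common assumption even where increasing returns rule out convexity of $\Psi$. The next result measures what such an assumption is worth.

THEOREM 5. *Consider the block convex system on $[0,1]^d$ with $b$ blocks, $2\le b\le d$, and let $\mu$ be uniform. Then*

$$R_n(\mu)\asymp\Delta_n(\mu)\asymp n^{-2/(d+b)}.$$

The rate does not depend on the sizes of the blocks. The formula also agrees with the classical rate for $b=1$, which gives the following picture.

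| Axioms, in addition to free disposability | $b$ | Minimax rate |
|---|---|---|
| Convex production set (classical) | $1$ | $n^{-2/(p+q+1)}$ |
| Convex input sets and convex output sets | $2$ | $n^{-2/(p+q+2)}$ |
| Quasi-concave production function, $q=1$ | $2$ | $n^{-2/(p+3)}$ |
| Convexity in $s$ selected variables | $d-s+1$ | $n^{-2/(2d-s+1)}$ |
| None (classical) | $d$ | $n^{-1/(p+q)}$ |

Allowing arbitrary returns to scale, while keeping input and output sets convex, therefore costs exactly as much in rate as adding one variable to a DEA model.

When $p,q\ge2$, the system in the second row violates $\mathcal C(c)$ by Proposition 1(iv). The condition is thus not necessary for minimax optimality under a particular design.

## 4. ILLUSTRATIONS

In both examples, $\mathcal Z$ is finite and contains a plan $o$ that belongs to every technology. The design gives mass $1/2$ to $o$ and spreads the rest uniformly. The letter $C$ denotes absolute constants.

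**Example 1.** *An ordinary Carathéodory number cannot replace $c$ in Theorem 4(i).* Let the other plans form a $v\times v$ array, with $v\ge8$. The technologies are $\mathcal Z$ and the sets consisting of $o$ and at most one plan from each row. Every plan in a hull is generated by at most two of the given plans.

The expected share of observations in the array is $1/2$ if $\Psi=\mathcal Z$, and at most $1/9$ otherwise. Report $\mathcal Z$ if the observed share exceeds $1/4$. Otherwise report $o$ and the observed plans. Hoeffding's inequality gives

$$R_n(\mu)\le e^{-n/32}+(2v)^{-1}e^{-n/(2v^2)}\le Cn^{-1/2}$$

for all $n$ and $v$.

If $\Psi=\mathcal Z$ and $n\le\sqrt v$, however, no row is observed twice with probability at least $1/2$. Hence $\Delta_n(\mu)\ge1/8$ for such $n$, and $v$ is arbitrary.

**Example 2.** *The sum in (4) cannot be replaced by its largest term, even when $c=1$.* For some fixed $\kappa$ and arbitrarily large $M$, there are $\kappa$-regular graphs on $M$ vertices whose normalized adjacency operator has norm at most $1/2$ on mean-zero functions (see Hoory, Linial, and Wigderson, 2006). Take $\ell\ge2$ copies of the vertex set as layers. The only axiom is that a feasible vertex in layer $i+1$ makes its neighbors in layer $i$ feasible. This system satisfies $\mathcal C(1)$.

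Let $a_i$ be the feasible fraction of layer $i$. No edge joins the feasible part of layer $i+1$ to the infeasible part of layer $i$, so the norm bound gives

$$4a_{i+1}(1-a_i)\le a_i(1-a_{i+1}).$$

The odds of feasibility therefore fall by a factor of at least four from one layer to the next. It follows that every technology is within $\mu$-distance $C/\ell$ of a set made of $o$ and some initial layers. The frequency of $o$ estimates $\mu(\Psi)$ at the root-$m$ rate, whence $R_m(\mu)\le C(\ell^{-1}+m^{-1/2})$.

Take $n=\lfloor M\kappa^{-\ell}\rfloor$, with $M$ so large that $n\ge\ell^2$. Each vertex is generated by at most $\kappa^\ell$ individual plans, so $w_\mu(1/n)=1/2$. Yet every term $R_{2^jn}(\mu)$ is at most $C/\ell$.

## 5. CONCLUSION

The gap between the full frontier and the expected maximum frontier measures the difficulty of the estimation problem itself. Under the colorful Carathéodory condition, its worst-case integral has the order of the minimax risk for every design, provided that either has a regularly varying order of negative index. Minimal extrapolation is then rate optimal, and verifying this for a new axiom system requires only a combinatorial check.

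The results have limits. The constants are large, the integrated loss is tied to the design, and the local statement loses a logarithm. Necessity of the condition and robustness to outliers are proved only for inference about a single plan. Models with stochastic noise are not covered.

## REFERENCES

Afriat, S.N. (1972) Efficiency estimation of production functions. *International Economic Review* 13, 568–598.

Assouad, P. (1983) Deux remarques sur l'estimation. *Comptes Rendus de l'Académie des Sciences de Paris, Série I* 296, 1021–1024.

Banker, R.D. (1993) Maximum likelihood, consistency and data envelopment analysis: A statistical foundation. *Management Science* 39, 1265–1273.

Banker, R.D., A. Charnes & W.W. Cooper (1984) Some models for estimating technical and scale inefficiencies in data envelopment analysis. *Management Science* 30, 1078–1092.

Bárány, I. (1982) A generalization of Carathéodory's theorem. *Discrete Mathematics* 40, 141–152.

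Bárány, I., M. Fradelizi, X. Goaoc, A. Hubard & G. Rote (2020) Random polytopes and the wet part for arbitrary probability distributions. *Annales Henri Lebesgue* 3, 701–715.

Bárány, I. & D.G. Larman (1988) Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35, 274–291.

Bingham, N.H., C.M. Goldie & J.L. Teugels (1987) *Regular Variation*. Cambridge University Press.

Birgé, L. & P. Massart (1993) Rates of convergence for minimum contrast estimators. *Probability Theory and Related Fields* 97, 113–150.

Brunel, V.-E. (2016) Adaptive estimation of convex and polytopal density support. *Probability Theory and Related Fields* 164, 1–16.

Bogetoft, P., J.M. Tama & J. Tind (2000) Convex input and output projections of nonconvex production possibility sets. *Management Science* 46, 858–869.

Cazals, C., J.P. Florens & L. Simar (2002) Nonparametric frontier estimation: A robust approach. *Journal of Econometrics* 106, 1–25.

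Córdoba, A. & R. Fefferman (1975) A geometric proof of the strong maximal theorem. *Annals of Mathematics* 102, 95–100.

Daouia, A., J.P. Florens & L. Simar (2021) Robustified expected maximum production frontiers. *Econometric Theory* 37, 346–387.

Darnstädt, M. (2015) The optimal PAC bound for intersection-closed concept classes. *Information Processing Letters* 115, 458–461.

Deprins, D., L. Simar & H. Tulkens (1984) Measuring labor inefficiency in post offices. In M. Marchand, P. Pestieau & H. Tulkens (eds.), *The Performance of Public Enterprises*, pp. 243–267. North-Holland.

Efron, B. (1965) The convex hull of a random set of points. *Biometrika* 52, 331–343.

Farrell, M.J. (1957) The measurement of productive efficiency. *Journal of the Royal Statistical Society A* 120, 253–281.

Han, Q. (2021) Set structured global empirical risk minimizers are rate optimal in general dimensions. *Annals of Statistics* 49, 2642–2671.

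Hayakawa, S., T. Lyons & H. Oberhauser (2023) Estimating the probability that a given vector is in the convex hull of a random sample. *Probability Theory and Related Fields* 185, 705–746.

Holmsen, A.F. (2020) Large cliques in hypergraphs with forbidden substructures. *Combinatorica* 40, 527–537.

Hoory, S., N. Linial & A. Wigderson (2006) Expander graphs and their applications. *Bulletin of the American Mathematical Society* 43, 439–561.

Kellerer, H.G. (1984) Duality theorems for marginal problems. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 67, 399–432.

Kirchheim, B. (2003) *Rigidity and Geometry of Microstructures*. Lecture Note 16, Max Planck Institute for Mathematics in the Sciences.

Kneip, A., B.U. Park & L. Simar (1998) A note on the convergence of nonparametric DEA estimators for production efficiency scores. *Econometric Theory* 14, 783–793.

Korostelev, A.P., L. Simar & A.B. Tsybakov (1995a) Efficient estimation of monotone boundaries. *Annals of Statistics* 23, 476–489.

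Korostelev, A.P., L. Simar & A.B. Tsybakov (1995b) On estimation of monotone and convex boundaries. *Publications de l'Institut de Statistique de l'Université de Paris* 39, 3–18.

Mammen, E. & A.B. Tsybakov (1995) Asymptotical minimax recovery of sets with smooth boundaries. *Annals of Statistics* 23, 502–524.

Park, B.U., S.-O. Jeong & L. Simar (2010) Asymptotic distribution of conical-hull estimators of directional edges. *Annals of Statistics* 38, 1320–1340.

Petersen, N.C. (1990) Data envelopment analysis on a relaxed set of assumptions. *Management Science* 36, 305–314.

Podinovski, V.V. (2005) Selective convexity in DEA models. *European Journal of Operational Research* 161, 552–563.

## Appendix: Proofs

When $\mathcal Z$ is a box and cones are not involved, we rescale it to $[0,1]^d$ and reverse the input axes. Free disposal sets then become *down-sets*: if $z\in\Psi$ and $0\le z'\le z$, then $z'\in\Psi$. We write $\mathbf 1$ for a vector of ones.

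**Proof of Proposition 1.** (i) The hull of a compact set is the union of the hulls of its points.

(ii) Let $A(z)$ be the set of plans dominated by $z$ under variable returns, or by a nonnegative multiple of $z$ under constant returns. For compact $S$, the set $\operatorname{conv}\bigcup_{z\in S}A(z)$ is closed. This follows from Carathéodory's theorem and compactness, the multipliers in the conical case being locally bounded because inputs are bounded away from zero. Its trace on $\mathcal Z$ is therefore $\langle S\rangle$. Now apply Bárány's theorem to the sets $\bigcup_{z\in S_i}A(z)$.

(iii) Write $z=(a,v)$ with $a\in\mathbb R^s$, and put

$$A_v(S)=\{a'\in\mathbb R^s:\ (a',v)\le z\text{ for some }z\in S\}.$$

For compact $S$, the set $\{(a,v)\in\mathcal Z:a\in\operatorname{conv}A_v(S)\}$ is closed by the same compactness argument. It is a block convex down-set, and it lies in every technology containing $S$. It therefore equals $\langle S\rangle$. Apply Bárány's theorem to the sets $A_v(S_i)$.

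(iv) It suffices to treat two blocks $(z_1,z_2)$ and $(z_3,z_4)$. Any other coordinates are given a common value in all plans below, and are left unrestricted in the technology that we construct.

Parametrize the square $\{z_1+z_2=z_3+z_4=1\}$ by $(\alpha,\beta)=(z_1-z_2,z_3-z_4)\in[-1,1]^2$. Fix $0=t_0<t_1<\dots<t_c<1$, and let $S_i$ consist of the four points $(\pm t_i,\pm t_i)$. Each $S_i$ generates the origin of the square.

Choose any $\zeta_i\in S_i$. We construct a Lipschitz, nonnegative, separately convex function on $[-1,1]^2$ that is positive at the origin and vanishes at every $\zeta_i$. We use a gluing argument familiar from the theory of directional convexity (see Kirchheim, 2003).

Start with $F_0=1$, and suppose that $F_{i-1}$ has the required properties for $\zeta_1,\dots,\zeta_{i-1}$. After a reflection, we may assume $\zeta_i=(t_i,t_i)$. The function

$$G(\alpha,\beta)=(\alpha-t_{i-1})_+(t_i-\beta)_++(\beta-t_{i-1})_+(t_i-\alpha)_+$$

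is separately convex, vanishes at $\zeta_1,\dots,\zeta_i$, and is positive on the line $\alpha+\beta=t_{i-1}+t_i$. Choose $\lambda$ so that $\lambda G>F_{i-1}$ near this line. Put $F_i=\max(F_{i-1},\lambda G)$ below the line, and $F_i=\lambda G$ on and above it. Separate convexity is a local property, so $F_i$ has it. The origin and the earlier points lie below the line, and $\zeta_i$ lies above it. This completes the induction.

For small $\varepsilon>0$, the set

$$\{z:\ z_1+z_2+z_3+z_4+\varepsilon F_c(z_1-z_2,z_3-z_4)\le2\}$$

is a closed block convex down-set. It contains every $\zeta_i$ and excludes the origin of the square. ■

**Proof of Theorem 1.** (i) Choose a technology $K\not\ni u$ with $nP(\mathcal Z\setminus K)<(k+1)/3$. Draw a sample from $P$ and replace its points outside $K$ by fresh draws from $P_K=P(\cdot\,|\,K)$. The result is a clean sample from $P_K$. Contaminate it by restoring the original points, provided that there are at most $k$ of them. By Markov's inequality, this recovers the original sample with probability greater than $2/3$. A valid test therefore accepts $u$ under $P$ with probability less than $2/3$.

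(ii) If $D_P(u)=\infty$, then $u$ belongs to every hull. Assume otherwise, and let

$$G=\{(z_1,\dots,z_c):u\in\langle z_1,\dots,z_c\rangle\}.$$

We use the duality theorem of Kellerer (1984). For a Borel set $G\subset\mathcal Z^c$, it states that

$$\sup_\Gamma\Gamma(G)=\inf\Big\{\sum_{i=1}^c\int f_i\,dP:\ \sum_{i=1}^cf_i(z_i)\ge\mathbb 1_G(z_1,\dots,z_c)\text{ on }\mathcal Z^c\Big\},\tag{A.1}$$

where $\Gamma$ ranges over distributions on $\mathcal Z^c$ with all marginals equal to $P$, and the $f_i$ are Borel and integrable. Admissible functions satisfy $\sum_i\inf f_i\ge0$. After adding constants that sum to zero, we may therefore take them to be nonnegative.

Given such functions, put $F=\{z:f_i(z)<1/c\text{ for all }i\}$. No element of $G$ has all its coordinates in $F$. Condition $\mathcal C(c)$, applied with all $S_i$ equal, shows that no compact $S\subset F$ generates $u$. By inner regularity and Markov's inequality,

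$$D_P(u)\le P(\mathcal Z\setminus F)\le c\sum_i\int f_i\,dP.$$

It follows from (A.1) that $\sup_\Gamma\Gamma(G)\ge D_P(u)/c$.

Fix $\Gamma$. Generate the clean sample by drawing $n$ independent $c$-tuples from $\Gamma$ and retaining one uniformly chosen coordinate of each. The number $N$ of tuples in $G$ is binomial with parameters $n$ and $\Gamma(G)$. Form $\lfloor N/c\rfloor$ disjoint groups, each consisting of $c$ such tuples.

By $\mathcal C(c)$, in each group some choice of one coordinate per tuple generates $u$. Given the tuples, the retained points of a group therefore generate $u$ with probability at least $c^{-c}$, independently across groups.

Let $B$ count the groups for which this happens, and put $\theta=c^{-c-1}/2$. Using $1-e^{-x}\ge x/2$ on $[0,1]$ twice, we get

$$\mathbb E e^{-B}\le\mathbb E\exp\{-\tfrac12c^{-c}\lfloor N/c\rfloor\}\le e\,\mathbb Ee^{-\theta N}\le\exp\{1-n\theta\,\Gamma(G)/2\}.$$

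If $B\ge2k+1$, one generating group survives any $k$ replacements followed by any $k$ deletions, so that $u\in\widehat\Psi_{n,k}$. Moreover, $\mathbb P(B\le2k)\le e^{2k}\,\mathbb Ee^{-B}$. Optimizing over $\Gamma$ gives (3). ■

**Proof of Theorem 2.** Suppose a valid test succeeds at $P$. Then $P^n$ is at total variation distance at least $1/3$ from any mixture of laws $Q^n$ in which each $Q$ is carried by a technology excluding $u$.

*Step 1.* Let $S$ be a minimal finite set generating $u$, of size $s\ge2$, and let $P$ be uniform on $S$. Then $D_P(u)\ge1/s$, so we may take $n=Ls$. For $z\in S$, let $Q_z$ be uniform on $S\setminus\{z\}$, whose hull excludes $u$. The likelihood ratio of $s^{-1}\sum_zQ_z^n$ with respect to $P^n$ is

$$\Lambda=\frac1{s\tau}\sum_{z\in S}\mathbb 1(z\text{ is not observed}),\qquad\tau=(1-1/s)^n\ge4^{-L}.$$

The indicators are negatively correlated, because $(1-2/s)^n\le\tau^2$. Hence $\operatorname{Var}\Lambda\le4^L/s$. The total variation distance is at most $\frac12(4^L/s)^{1/2}$, which forces $s\le s_0:=4^{L+1}$.

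*Step 2.* Suppose that nonempty finite sets $S_1,\dots,S_N$ each generate $u$, but that no choice of one point from each does so. In particular, $u\notin\langle\emptyset\rangle$. By Step 1, we may shrink the sets so that $1\le|S_i|\le s_0$.

Let $P$ be the average of the uniform distributions on the $S_i$. A technology excluding $u$ omits a point of every $S_i$. Thus $D_P(u)\ge1/s_0$, and we may take $n=Ls_0$.

Draw $\zeta_i$ uniformly from $S_i$, independently, and let $Q_\zeta=N^{-1}\sum_i\delta_{\zeta_i}$. This law is carried by a technology excluding $u$. Under both $P^n$ and the mixture of the $Q_\zeta^n$, a sample is obtained by first drawing $n$ independent uniform indices from $\{1,\dots,N\}$. Given distinct indices, the two laws coincide. Their distance is therefore at most $n^2/(2N)$, which forces $N\le\frac32L^2s_0^2$. Any larger integer can serve as $c$. ■

**Proof of Theorem 3.** A *cap* of a technology $K$ is a set $K\setminus K'$ with $K'\in\mathcal T$. Removing caps from a technology leaves a technology. Put $t_i=(2/3)^i/n$ and $K_0=\mathcal Z$.

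*Step 1: selection.* At stage $i$, successively select caps $C_1,C_2,\dots$ of $K_i$ such that

$$P(C_l)<t_i,\qquad P\Big(C_l\setminus\bigcup_{l'<l}C_{l'}\Big)\ge\tfrac23t_i.$$

Continue until no further cap qualifies, which takes finitely many steps. Let $E_i$ be the union of the selected caps, and put $K_{i+1}=K_i\setminus E_i$.

We halt the whole construction as soon as the total mass selected reaches $r/2$. Since each cap has mass less than $1/n\le r/2$, the total mass selected never exceeds $r$.

As long as the construction has not halted, we have

$$P(K_i\setminus K)<t_i\quad\text{for every }K\in\mathcal T\text{ with }P(\mathcal Z\setminus K)<1/n.\tag{A.2}$$

This is clear for $i=0$. If it holds at stage $i$, the cap $K_i\setminus K$ has mass less than $t_i$ but no longer qualifies when the stage ends. Its remaining part $K_{i+1}\setminus K$ therefore has mass less than $\frac23t_i=t_{i+1}$.

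*Step 2: each stage gives a lower bound.* Let $C_1,\dots,C_N$ be the caps selected at stage $i$, and let $U$ be the set of points that lie in exactly one of them. Then

$$2P(E_i)-P(U)\le\sum_lP(C_l)\le Nt_i\le\tfrac32P(E_i),$$

so that $P(U)\ge P(E_i)/2$.

For $\sigma\in\{0,1\}^N$, consider the technology $K^\sigma=K_i\setminus\bigcup_{l:\sigma_l=1}C_l$. It has mass at least $1-r\ge1/2$. Suppose that $\sigma'$ is obtained from $\sigma$ by changing one coordinate from 0 to 1, and that $m\le1/t_i$. The laws of an $m$-sample under the two technologies then satisfy

$$\int\min\big(dP_{K^\sigma}^m,dP_{K^{\sigma'}}^m\big)=\Big\{\frac{P(K^{\sigma'})}{P(K^\sigma)}\Big\}^m\ge(1-2t_i)^m\ge\frac1{16},\tag{A.3}$$

where we used $1-x\ge4^{-x}$ on $[0,1/2]$.

A point of $U\cap C_l$ belongs to $K^\sigma$ if and only if $\sigma_l=0$. By (A.3), any estimator misclassifies this point with probability at least $1/32$ when $\sigma$ is uniformly distributed. Integrating over $U$ gives $R_m(P,r)\ge P(E_i)/64$. Since $2^{\lfloor i/2\rfloor}\le(3/2)^i$, we may take $m=2^{\lfloor i/2\rfloor}n$. Hence

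$$\sum_{i<2J}P(E_i)\le128\sum_{j<J}R_{2^jn}(P,r).\tag{A.4}$$

*Step 3: the remainder.* If the construction halts during a stage $i<2J$, the left side of (A.4) is at least $r/2$, and we are done. Assume that it does not.

For finite $J$, put $m=2^Jn\le1/t_{2J}$. Let $u\in K_{2J}$ satisfy $D_P(u)<1/n$. By (A.2), some technology $K\not\ni u$ has $P(K_{2J}\setminus K)<t_{2J}$. An $m$-sample from $P_{K_{2J}}$ lies in $K$ with probability at least $1/16$, and its hull then misses $u$. Integrating over $u$ yields

$$P\big(K_{2J}\cap\{D_P<1/n\}\big)\le16\,\Delta_m(P,r).$$

Together with (A.4), this proves (4).

For $J=\infty$, put $K_\infty=\bigcap_iK_i$. The wet part $\{D_P<1/n\}$ is the union of the open sets $\mathcal Z\setminus K$ appearing in (A.2). By the Lindelöf property, countably many of them suffice. Each meets $K_\infty$ in a null set by (A.2). Therefore $w_P(1/n)\le\sum_iP(E_i)$, and (A.4) completes the proof. ■

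The next lemma is used for Theorem 4 and Corollary 1.

LEMMA A.1. *Let $\rho$ be regularly varying with index $-\gamma<0$, and let $V:(0,\infty)\to[0,1]$ be nondecreasing with $V(1/n)=O(\rho(n))$. For $L\ge1$, put*

$$I_n=\int_0^\infty e^{-x}\,V\{L(1+x)/n\}\,dx.$$

*Then $I_n=O(\rho(n))$. If moreover $I_n\asymp\rho(n)$, then $V(1/n)\asymp\rho(n)$.*

**Proof.** We may assume that $\rho$ is bounded away from zero and infinity on every interval $(0,T]$. Potter's bounds (Bingham, Goldie, and Teugels, 1987, Thm. 1.5.6) give, for all $n,y\ge1$,

$$\rho(n/y)\le Cy^{\gamma+1}\rho(n),\qquad\rho(yn)\le Cy^{-\gamma/2}\rho(n).\tag{A.5}$$

By monotonicity, $V(t)\le C\rho(1/t)$ for all $t>0$. The integrand of $I_n$ is therefore at most $Ce^{-x}(1+x)^{\gamma+1}\rho(n)$, which proves the first claim.

Suppose that $I_n\ge a\rho(n)$ for large $n$. Choose $x_0$ so that the range $x>x_0$ contributes at most $a\rho(n)/2$. For an integer $s\ge L(1+x_0)$, we obtain $V(s/n)\ge a\rho(n)/2$. Replacing $n$ by $sn$ proves the second claim. ■

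**Proof of Theorem 4.** By (3) with $k=0$, the inequality $\pi_n(u)>e^{-x}$ implies $D_P(u)<L(1+x)/n$. Hence, for every $P$,

$$\int\pi_n\,dP=\int_0^\infty e^{-x}P(\pi_n>e^{-x})\,dx\le\int_0^\infty e^{-x}\,w_P\{L(1+x)/n\}\,dx.\tag{A.6}$$

Put $W(t)=\sup_\Psi\mu(\Psi)\,w_{\mu_\Psi}(t)$. Applying (A.6) to each $P=\mu_\Psi$ gives

$$\Delta_n(\mu)\le\int_0^\infty e^{-x}\,W\{L(1+x)/n\}\,dx.\tag{A.7}$$

Conditioning $\mu_\Psi$ on a technology $K$ gives $\mu_{\Psi\cap K}$. Consequently,

$$\mu(\Psi)\,R_m(\mu_\Psi,\tfrac12)\le R_m(\mu),\qquad\mu(\Psi)\,\Delta_m(\mu_\Psi,\tfrac12)\le\Delta_m(\mu).$$

Apply Theorem 3 with $r=1/2$, and note that $w\le4\min(1/4,w)$ for $w\in[0,1]$. For $n\ge4$, we obtain

$$W(1/n)\le512\sum_{j<J}R_{2^jn}(\mu)+64\,\Delta_{2^Jn}(\mu),\tag{A.8}$$

with the last term omitted if $J=\infty$. This inequality does not require $\mathcal C(c)$.

(i) For $t\le1/4$, use (A.8) with $J=\infty$ and $n=\lfloor1/t\rfloor\ge1/(2t)$. Since $1-2^{-\gamma}\ge\gamma/2$, we get $W(t)\le2^{11}\gamma^{-1}At^\gamma$. This bound is trivial for $t>1/4$. Insert it in (A.7) and use $\int_0^\infty e^{-x}(1+x)^\gamma dx\le2$.

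(ii) If $R_n(\mu)=O(\rho(n))$, then (A.8) with $J=\infty$ and (A.5) give $W(1/n)=O(\rho(n))$. By (A.7) and Lemma A.1, $\Delta_n(\mu)=O(\rho(n))$. Since $R_n\le\Delta_n$, it only remains to bound $R_n(\mu)$ from below when $\Delta_n(\mu)\asymp\rho(n)$.

In that case, (A.7) and Lemma A.1 give $W(1/n)\ge a\rho(n)$ for some $a>0$ and all large $n$. By (A.5), a fixed $J$ makes the last term of (A.8) at most $a\rho(n)/2$. Then $512J\,R_n(\mu)\ge a\rho(n)/2$. ■

**Proof of Corollary 1.** For $n\ge2$, every plan of depth less than $1/n$ is missed with probability at least $1/4$. Thus $w_P(1/n)\le4\Delta_n(P,0)$. By (A.6) and Lemma A.1, $w_P(1/n)\asymp\rho(n)$.

Divide the cube into $N^d$ equal cells. They form at most $dN^{d-1}$ chains in the direction $\mathbf 1$. In each chain, free disposability covers every cell below the highest cell that contains an observation. Under any technology, the cells without observations have expected mass at most $N^d/m$ in a sample of size $m$. If the density of $P$ is bounded by $M$, it follows that

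$$\Delta_m(P,r)\le N^d/m+Md/N.$$

Taking $N$ and $2^J$ to be of the order of suitable powers of $n$ gives $\Delta_{2^Jn}(P,r_n)=o(\rho(n))$ with $J=O(\log n)$. The result now follows from (4). ■

Theorem 5 requires a bracketing bound. We write $|\cdot|$ for volume.

LEMMA A.2. *Let $2\le b\le d$, and let $1/\eta$ be a positive integer. There is a family of at most $\exp\{C\eta^{-(d+b-2)}\}$ Borel sets such that every block convex technology $\Psi$ is contained in a member $U$ with $|U\setminus\Psi|\le C\eta^2$. The constant depends only on $d$.*

**Proof.** Extend $\Psi$ to $\Psi^-=\Psi-\mathbb R_+^d$, whose block sections are still convex. Write the $j$th block, of size $d_j$, as $(\alpha_j,0)+s_j\mathbf 1$, with $\alpha_j\in\mathbb R^{d_j-1}$. This change of variables preserves volume. We restrict each $s_j$ to $[-2,1]$, and note that the unit cube is covered by $\alpha_j\in[-1,1]^{d_j-1}$. A *grid value* of $\alpha_j$ is a point of $\eta\mathbb Z^{d_j-1}\cap[-2,2]^{d_j-1}$.

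*Step 1: coding the slices.* Fix grid values of all the $\alpha_j$. The corresponding slice of $\Psi^-$ is a down-set in $[-2,1]^b$. Divide this cube into $N^b$ equal closed cells, with $N=\eta^{-2}$, and record the cells contained in the slice. The record is determined by $N^{b-2}$ planar staircases, each of which has at most $4^N$ possible forms.

If a cell meets the slice, then its diagonal predecessor, when it exists, is recorded. Adding the first unrecorded cell of each diagonal chain therefore covers the slice. We obtain inner and outer approximations whose difference has volume $O(\eta^2)$.

There are $O(\eta^{-(d-b)})$ slices. The logarithm of the number of possible complete records is thus $O(\eta^{-(d-b)}N^{b-1})=O(\eta^{-(d+b-2)})$.

*Step 2: freeing one block at a time.* Suppose that we have inner and outer approximations of $\Psi^-$, determined by the record, on the domain where $\alpha_1,\dots,\alpha_{j-1}$ vary freely with coordinates in $[-1,1]$ and $\alpha_j,\dots,\alpha_b$ take grid values. Suppose also that their difference has volume $O(\eta^2)$ for each choice of those grid values. We show that $\alpha_j$ can be freed as well. There is nothing to do if $d_j=1$.

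Fix all variables outside block $j$. Let $g(\alpha)$ be the length of the $s_j$-section of $\Psi^-$ at $\alpha_j=\alpha$. If the block section is empty, then $g=0$. Otherwise it is a convex down-set lying between $(-\infty,0]^{d_j}$ and $(-\infty,1]^{d_j}$. In both cases, $g$ is concave and 1-Lipschitz for the supremum norm on $[-2,2]^{d_j-1}$. The existing approximations give bounds $g_-\le g\le g_+$ at grid values.

Let $\alpha\in[-1,1]^{d_j-1}$ lie in the grid cell with lower corner $v$. Let $\xi$ have independent Bernoulli coordinates with mean vector $(\alpha-v)/\eta$. By concavity and Jensen's inequality,

$$h_-(\alpha):=\mathbb E\,g_-(v+\eta\xi)\ \le\ g(\alpha)\ \le\ 2g_+(v)-\mathbb E\,g_-(v-\eta\xi)=:h_+(\alpha).$$

Take $\{s_j+2<h_-(\alpha)\}$ and $\{s_j+2\le h_+(\alpha)\}$ as the new approximations. They are still determined by the record.

The width $h_+-h_-$ is at most the sum of two terms. The first is a bounded combination of values of $g_+-g_-$ at neighboring grid points. Its integral over the free variables is $O(\eta^2)$ by assumption. The second is

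$$\sum_{e\in\{0,1\}^{d_j-1}}\{2g(v)-g(v+\eta e)-g(v-\eta e)\},$$

in which every summand is nonnegative. For each $e\ne0$, these second differences telescope along grid lines in direction $e$, with a total of at most $2\eta$ per line. There are $O(\eta^{-(d_j-2)})$ lines, and each cell has volume $\eta^{d_j-1}$. The second term therefore also has integral $O(\eta^2)$.

After all $b$ blocks have been freed, intersect the outer approximations with the unit cube. ■

**Proof of Theorem 5.** The standing measurability assumption holds for this system. Indeed, $u$ belongs to the hull of a finite set if and only if, for every integer $j\ge1$, the plan $(u-\mathbf 1/j)_+$ is reached from that set by finitely many disposals and blockwise convex combinations. For a fixed number of steps, this is a semialgebraic condition.

*Upper bound.* Let $U$ be the set that Lemma A.2 assigns to the technology $\widehat\Psi_n$. It contains the sample. If $|\Psi\setminus\widehat\Psi_n|>C\eta^2+s$, then $|\Psi\setminus U|>s$. A union bound over the family gives

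$$\mathbb P_\Psi\big(|\Psi\setminus\widehat\Psi_n|>C\eta^2+s\big)\le\exp\{C\eta^{-(d+b-2)}-ns\}.$$

Integrating this tail bound and taking $1/\eta=\lceil n^{1/(d+b)}\rceil$ yields $\Delta_n(\mu)\le Cn^{-2/(d+b)}$.

*Lower bound.* Write $z_{(j)}$ for the $j$th block of $z$. Let $P$ be uniform on the technology

$$\Psi=\Big\{z\in[0,1]^d:\ \sum_j\|z_{(j)}\|_2\le1\Big\}.$$

For small $\delta>0$, consider the plans $u\in\Psi$ with nonzero blocks and $\sum_j\|u_{(j)}\|_2\ge1-\delta$. They have $P$-measure at least $\delta$. For such a plan, put $e_j=u_{(j)}/\|u_{(j)}\|_2$ and

$$H=\{z:\ e_j^\top z_{(j)}>\|u_{(j)}\|_2-\delta\ \text{ for all }j\}.$$

The set $\mathcal Z\setminus H$ is a closed down-set excluding $u$. Each of its block sections is either the whole block cube or the intersection of that cube with a half-space. It is therefore a technology.

If $z\in H\cap\Psi$, then $\|z_{(j)}\|_2\le\|u_{(j)}\|_2+b\delta$ for every $j$. Thus $z_{(j)}$ lies in a cap of height $(b+1)\delta$ of a ball of bounded radius, and such a cap has volume $O(\delta^{(d_j+1)/2})$. Multiplying over the blocks gives $D_P(u)\le C\delta^{(d+b)/2}$.

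It follows that $W(1/n)\ge an^{-2/(d+b)}$ for some $a>0$ and all large $n$. By the upper bound already proved, a fixed $J$ makes the last term of (A.8) at most half of this quantity. Hence $R_n(\mu)\ge a(1024J)^{-1}n^{-2/(d+b)}$. ■
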